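# A Global Approximation Algorithm for a Jointly Chance-Constrained Normal E-Model of Fixed Random Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an E-model in which several linear inequalities with jointly normal coefficients must hold simultaneously with probability α > 1/2. The objective is assumed bounded above on the feasible set. This set need not be convex, but it is shown to be exactly a union of convex sets indexed by a k×k matrix. Here k, the random rank, can always be taken to be at most the number of random inequalities. This yields an algorithm that returns a feasible point at least as good as every point feasible at level α+ε, or reports that level α+ε is infeasible. It takes time $L^{O(k)}(k/\varepsilon)^{O(k^2)}$ for input length L. It is deterministic unless the right-hand side has additional independent noise, in which case it is randomized. With α as part of the input, the order k² of the exponent is optimal under the Exponential Time Hypothesis. Exact solution is NP-hard already for two random inequalities.

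## 1. Introduction

Ishii, Shiode, Nishida and Iguchi [13, Theorem 6] proved that a finite parametric algorithm solves the E-model with **one** normally distributed inequality and a probability level α > 1/2; see also [22]. Their method depends on the convexity of the feasible set. Convexity is generally lost when several random inequalities must hold jointly, a requirement that goes back to [15].

Convexity survives when only the right-hand side is random or the covariance blocks are proportional [19], and for a two-sided inequality [14]. Under further hypotheses it also holds above a threshold for α that depends on the data or the dimension [11, 21]. The probability of one two-sided inequality can be maximized globally in polynomial time [16]. Beyond such cases there are conic bounds for independent rows [4], conservative convex approximations [17], and gradient formulas for local methods [10]. We know of no earlier polynomial algorithm with a global guarantee even for two arbitrarily correlated rows at an arbitrary level α > 1/2.

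This paper gives such an algorithm, with a tolerance ε in the level, for any fixed number of arbitrarily correlated rows. It also covers any number of rows whose randomness has fixed rank. The algorithm of [13] is exact, whereas ours has a tolerance. We prove that, unless P = NP, a polynomial algorithm cannot dispense with the tolerance once there are two rows.

Section 2 states the model. Section 3 covers the feasible set by convex subsidiary problems P(R), using Ehrhard's inequality, and selects finitely many of them. Section 4 treats one subsidiary problem. Section 5 contains the main result, Theorem 4, and a fully polynomial approximation scheme for packing data. Section 6 derives lower bounds from two examples, and Section 7 lists open questions.

## 2. Problem Formulation

Let A be a random M×n matrix and b a random M-vector, jointly normal and possibly degenerate. Let c be a random vector with mean $\bar c$. The problem is

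$$\text{P:}\qquad \text{Maximize } E(c^Tx)\quad\text{subject to}\quad \mathrm{Prob}\{Ax\le b\}\ge\alpha,\quad x\in X,$$

where $X=\{x\mid A_1x\le B_1,\ x\ge0\}$ and 1/2 < α < 1. The distribution is given in the form

$$\xi(x):=Ax-b=m(x)+G\,U(x)\,g+Hg'. \tag{2.1}$$

Here g and g′ are independent standard normal N-vectors. The M-vector m(x) and the k×N matrix U(x) are affine in x. The matrices G and H are constant, and G is M×k of rank k ≥ 1. We call k the **random rank** of (2.1). Two cases show the scope of this form.

- Every jointly normal (A, b) can be written with k = M, G = I and H = 0. The model of [13] has M = 1.
- If b is independent of A and the columns of A − E(A) lie in a fixed k-dimensional subspace, then M and the covariance of b are unrestricted.

All data, including α, are rational, with total encoding length L. A rational covariance matrix can be factored over the rationals in polynomial time: use symmetric elimination and write each pivot as a sum of squares through a binary expansion.

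Let Φ and φ be the standard normal distribution function and density, and let $K_\alpha=\Phi^{-1}(\alpha)$. We write |·| for the Euclidean norm, ⪯ for the positive semidefinite order, **1** for the vector of ones, and $G_j$ for row j of G. Put

$$\Sigma(x)=U(x)U(x)^T,\qquad \Gamma(R)=GRG^T+HH^T,$$

and let $F_\Gamma(h)=\mathrm{Prob}\{\zeta\le h\}$ for $\zeta\sim N(0,\Gamma)$. Then P has the deterministic form

$$\text{P}':\qquad \text{Maximize } \bar c^Tx\quad\text{subject to}\quad p(x):=F_{\Gamma(\Sigma(x))}(-m(x))\ge\alpha,\quad x\in X.$$

Its feasible set is denoted by S(α). **We assume that $\bar c^Tx$ is bounded above on S(α).** This is weaker than the boundedness assumption of [13].

Let 1/ε be a positive integer with α+ε ≤ 1. An algorithm **ε-solves** P if it does one of the following:

- it returns a rational x ∈ S(α) such that $\bar c^Tx\ge\bar c^Tx'$ for all x′ ∈ S(α+ε);
- it reports correctly that S(α+ε) is empty.

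Thus a returned point satisfies all constraints of P exactly.

## 3. Subsidiary Problem P(R) and Its Relation to P′

For a k×k matrix R ⪰ 0, define

$$\text{P}(R):\qquad \text{Maximize } \bar c^Tx\quad\text{subject to}\quad \Sigma(x)\preceq R,\quad F_{\Gamma(R)}(-m(x))\ge\alpha,\quad x\in X,$$

and let $S_R$ be its feasible set. We must show that overestimating the covariance admits no infeasible point. For sets symmetric about the mean, such monotonicity is Anderson's theorem [1]. Our sets are not symmetric, and the monotonicity can fail below level 1/2.

We use Ehrhard's inequality [7]. It states that, for the standard normal measure γ, nonempty convex sets C and C′, and 0 < λ < 1,

$$\Phi^{-1}(\gamma(\lambda C+(1-\lambda)C'))\ge\lambda\Phi^{-1}(\gamma(C))+(1-\lambda)\Phi^{-1}(\gamma(C')).$$

The next property is a short consequence. A related consequence, for sections of convex bodies, is used in [6].

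**Property 1.** If 0 ⪯ Γ ⪯ Γ′, then $F_{\Gamma'}(h)\le\max\{1/2,\,F_\Gamma(h)\}$ for every h.

**Proof:** First let Γ be nonsingular. Then $\psi=\Phi^{-1}\circ F_\Gamma$ is finite, and it is concave by Ehrhard's inequality. Let v be a supergradient of ψ at h, and let $e\sim N(0,\Gamma'-\Gamma)$. Then

$$F_{\Gamma'}(h)=E\,F_\Gamma(h-e)\le E\,\Phi(\psi(h)-v^Te)=\Phi\!\left(\frac{\psi(h)}{\sqrt{1+v^T(\Gamma'-\Gamma)v}}\right).$$

The last term is at most $F_\Gamma(h)$ if ψ(h) ≥ 0, and at most 1/2 otherwise.

In general, apply this to Γ+τ²I and Γ′+τ²I at $h+\sqrt\tau\,\mathbf 1$, and let τ ↓ 0. For fixed ζ and e, the indicator of $\zeta+\tau e\le h+\sqrt\tau\,\mathbf 1$ tends to that of ζ ≤ h. Dominated convergence gives the claim. □

**Theorem 1.** Each $S_R$ is convex, and $S(\alpha)=\bigcup_{R\succeq0}S_R$.

**Proof:** The condition Σ(x) ⪯ R says that $|U(x)^T\theta|^2\le\theta^TR\theta$ for all θ, so it is convex in x. A normal distribution function is log-concave [19]. Hence $S_R$ is convex.

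If x ∈ S(α), then $x\in S_{\Sigma(x)}$. Conversely, if $x\in S_R$, Property 1 gives α ≤ max{1/2, p(x)}. Since α > 1/2, we have p(x) ≥ α. □

We next reduce the union to a finite list. Placing a grid on a few nonconvex parameters is a familiar idea [23]. Here Σ(x) may be singular or badly conditioned, so its scales must first be bounded.

**Property 2.** One can compute an integer $\ell=(L+\log(1/\varepsilon))^{O(1)}$ with the following property. For every x′ ∈ S(α+ε) there is $\hat x\in S(\alpha+3\varepsilon/4)$ such that $\bar c^T\hat x\ge\bar c^Tx'$ and

(i) $\bar c^T\hat x$ is a fraction whose numerator and denominator have absolute value at most $2^\ell$;

(ii) each $|G_jU(\hat x)|$ is zero or lies in $[2^{-\ell},2^\ell]$.

The proof is in Appendix 1. A point of S(α+3ε/4) satisfying (i) and (ii) is called **short**.

Put

$$\eta=\frac{\varepsilon^2}{2000\,k^2\lceil\log_2 2M\rceil}.$$

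Let 𝓛 be the list of all pairs (B, Q) of k×k matrices of the following form.

- $B=G_J^{-1}D$, where $G_J$ consists of k independent rows of G, and D is diagonal with diagonal entries in $\{0\}\cup\{2^i\mid i=-\ell,\dots,\ell\}$.
- Q is symmetric, Q ⪰ ηI, and its entries are multiples of η/k in [−2, 2].

Since $(\ln 2M)^k\le 2M\cdot k!$, we have

$$|\mathcal L|\le M^k(2\ell+2)^k(4k/\eta+1)^{k(k+1)/2}\le L^{O(k)}(k/\varepsilon)^{O(k^2)}. \tag{3.1}$$

A pair represents the matrix $R=BQB^T$. A point x ∈ X is **safe** for (B, Q) if there is a k×N matrix V with entries in [−1, 1] such that

$$U(x)=BV,\qquad VV^T\preceq Q-\eta I,\qquad F_{\Gamma(R)}(-m(x))\ge\alpha+\varepsilon/2. \tag{3.2}$$

So a safe point is feasible for P(R) with a margin.

**Theorem 2.** Every short point is safe for some pair in 𝓛.

**Proof:** Let x be short and put $u_j=G_jU(x)$. If $u_j=0$, let $d_j=0$. Otherwise let $d_j$ be the power of two with $|u_j|\le d_j<2|u_j|$.

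We choose a basis of maximum determinant, as for barycentric spanners [2]. Let $J_0$ index a maximal independent family among the rows $G_j$ with $d_j=0$. Complete these rows to a k×k matrix by rows $G_j/d_j$, $j\in J_1$, with $d_j>0$, so that the absolute determinant is largest. It is positive because G has rank k. Put $J=J_0\cup J_1$, $D=\mathrm{diag}(d_j)_{j\in J}$ and $B=G_J^{-1}D$.

If $d_i=0$, then $G_i$ is spanned by the rows in $J_0$, so $G_iB=0$. If $d_i>0$, expand $G_i/d_i$ in the chosen basis. By Cramer's rule and maximality, its coefficients on $J_1$ have absolute value at most 1. In both cases

$$|G_iB|\le\sqrt k\,d_i\le2\sqrt k\,\sigma_i, \tag{3.3}$$

where $\sigma_i\ge|u_i|$ is the standard deviation of $\xi_i(x)$.

Let V have rows $u_j/d_j$ for $j\in J_1$ and zero rows for $j\in J_0$. Then U(x) = BV, and the rows of V have norm at most 1. Round the entries of $VV^T$ symmetrically to the nearest multiples of η/k and add 2ηI. The resulting Q satisfies

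$$\eta I\preceq Q-VV^T\preceq3\eta I,$$

and (B, Q) ∈ 𝓛.

It remains to check the last condition of (3.2). Let $y\sim N(0,Q-VV^T)$ be independent of ξ(x). Then

$$F_{\Gamma(R)}(-m(x))=\mathrm{Prob}\{\xi(x)+GBy\le0\}.$$

Rows with $\sigma_i=0$ hold surely and, by (3.3), receive no extra noise. For the other rows we use Nazarov's inequality [5]: if Y is a normal vector of dimension at most M with unit variances, then for all h and δ ≥ 0,

$$\mathrm{Prob}\{Y\le h\}-\mathrm{Prob}\{Y\le h-\delta\mathbf 1\}\le\delta(\sqrt{2\ln M}+2).$$

Condition on y and take $\delta=2\sqrt k\,|y|$. Since $E|y|\le\sqrt{3k\eta}$, we obtain

$$F_{\Gamma(R)}(-m(x))\ge p(x)-2k\sqrt{3\eta}\,(\sqrt{2\ln M}+2)\ge p(x)-\varepsilon/4\ge\alpha+\varepsilon/2.\qquad\square$$

## 4. Algorithm 1 for P(R)

Fix (B, Q) ∈ 𝓛 and a rational μ. We seek a feasible point of value at least μ.

Let $\zeta\sim N(0,\Gamma(R))$. If $\zeta_j$ has variance zero, put $s_j=0$. Otherwise let $s_j$ be the power of two for which $\zeta_j/s_j$ has standard deviation in (1/2, 1]. Put Z = 16M/ε and, for $t\in\mathbb R^M$,

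$$f(t)=E\prod_{j:\,s_j>0}\Phi\big(Z(t_j-\zeta_j/s_j)\big). \tag{4.1}$$

Equivalently,

$$f(t)=F_{\Gamma'}(s_1t_1,\dots,s_Mt_M),\qquad \Gamma'=\Gamma(R)+Z^{-2}\mathrm{diag}(s_j^2).$$

Thus f is smooth and log-concave. Each $\zeta_j/s_j$ has density at most 1, so $0\le\partial_jf\le1$. Also $|\partial_j^2f|\le Z^2$ by (4.1).

The variables are (x, V, t), and the linear constraints are

$$\begin{gathered}x\in X,\qquad \bar c^Tx\ge\mu,\qquad U(x)=BV,\qquad |V_{il}|\le1,\\ 0\le t_j\le Z,\qquad m_j(x)+s_jt_j\le0.\end{gathered} \tag{4.2}$$

A **target** is a solution of (4.2) with $VV^T\preceq Q-\eta I$ and f(t) ≥ α+ε/4.

**Property 3.** Every safe x with $\bar c^Tx\ge\mu$ extends to a target.

**Proof:** Take V from (3.2). The probability in (3.2) exceeds 1/2, so m(x) ≤ 0. Put $t_j=\min\{Z,-m_j(x)/s_j\}$ if $s_j>0$, and $t_j=0$ otherwise. By Chebyshev's inequality, truncation at Z lowers the probability by at most M/Z². By the density bound, passing from Γ(R) to Γ′ lowers it by at most M/Z. The total loss is at most ε/8. □

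The ellipsoid method decides, in oracle-polynomial time, whether a polyhedron is empty, given a strong separation oracle and a bound on the encoding length of each defining inequality [9, Theorem 6.4.1]. We run it with the following procedure in place of the oracle.

**[Algorithm 1]** At a rational query point (x, V, t), proceed as follows. If the ellipsoid method declares emptiness, report failure.

*Step 1:* If a constraint of (4.2) is violated, return it as a cut.

*Step 2:* If $Q-VV^T$ is not positive semidefinite, find by symmetric elimination a vector θ with $\max_i|\theta_i|=1$ and $\theta^T(VV^T-Q)\theta>0$. Define the linear form $a(V')=2\theta^TV'V^T\theta$ and go to Step 5.

*Step 3:* Estimate f(t) within ε/16. If the estimate is at least α+ε/16, output x and stop the whole run.

*Step 4:* Estimate $f(t+(i/Z)\mathbf 1)$ within ε/16 for i = 1, 2, …. Let $t^+$ be the first point whose estimate is at least α+ε/16. Define $a(t')=-\nabla f(t^+)^Tt'$.

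*Step 5:* Compute a linear form ã with coefficients on a fixed rational grid, fine enough that |ã − a| < η/4 on the box for (V, t) in (4.2). Let $\tilde a_0$ be its value at the query point. Choose a multiple β of η/4 in $[\tilde a_0-\eta/2,\ \tilde a_0)$, and return the cut ã ≤ β.

**Theorem 3.** Suppose that all estimates of f have the requested accuracy. Then Algorithm 1 either fails or outputs a rational x ∈ S(α) with $\bar c^Tx\ge\mu$. It does not fail if some safe point has value at least μ. Its number of estimates, and its remaining work, are polynomial in L, 1/ε and the length of μ. Accuracy $(\varepsilon/L)^{O(1)}$ suffices for each estimate.

**Proof:** (Validity of the output) In Step 3 we have Σ(x) ⪯ R and $F_{\Gamma'}(-m(x))\ge f(t)\ge\alpha$. Since Γ(Σ(x)) ⪯ Γ′, Property 1 gives p(x) ≥ α.

(Validity of the cuts) We show that the form a is larger at the query point than at any target (x′, V′, t′), by at least η. The cut of Step 5 then removes the query point and keeps all targets.

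In Step 2, put $y=V^T\theta$. Then $a(V)=2|y|^2>|y|^2+\theta^TQ\theta$. Since |θ| ≥ 1,

$$a(V')\le|y|^2+|V'^T\theta|^2\le|y|^2+\theta^TQ\theta-\eta .$$

In Step 4, Chebyshev's inequality gives $f(Z\mathbf 1)\ge1-2M/Z^2\ge\alpha+7\varepsilon/8$. Hence the search stops with i ≤ Z². At the preceding point f is below α+ε/8, and one step raises f by at most M/Z = ε/16. So

$$\alpha\le f(t^+)\le\alpha+3\varepsilon/16.$$

Using ∇f ≥ 0, $t\le t^+$ and log-concavity, we get

$$a(t)-a(t')\ge\nabla f(t^+)^T(t'-t^+)\ge f(t^+)\ln\frac{f(t')}{f(t^+)}\ge\frac12\cdot\frac{\varepsilon}{16}\ge\eta .$$

(Running time) The coefficients of a and the sides of the box are polynomially bounded. The cuts therefore have polynomial encoding length, independently of the query point. Since $|\partial_j^2f|\le Z^2$, difference quotients of estimates of accuracy $(\varepsilon/L)^{O(1)}$ give $\nabla f(t^+)$ accurately enough for Step 5.

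Until a point is output, all answers are valid for the empty polyhedron. So the run ends in polynomial time, and if no point is output it declares emptiness. In that case the same answers are also valid for the polyhedron defined by all the returned cuts. That polyhedron must then be empty. It contains every target, so by Property 3 no safe point has value at least μ. □

## 5. Main Algorithm for Solving P′

Let TEST(μ) run Algorithm 1 for every pair in 𝓛 and record the points found. It *succeeds* if it finds at least one.

**[Algorithm 2]**

*Step 0:* Set $\mu_-\leftarrow-2^\ell$ and $\mu_+\leftarrow2^\ell+1$. If TEST($\mu_-$) does not succeed, report that S(α+ε) is empty and stop.

*Step 1:* Run TEST at the midpoint of $[\mu_-,\mu_+]$. Replace $\mu_-$ by the midpoint if it succeeds, and replace $\mu_+$ otherwise. Repeat until $\mu_+-\mu_-<2^{-2\ell}$.

*Step 2:* The interval now contains at most one fraction with denominator at most $2^\ell$. If there is one, find it by continued fractions and run TEST at it.

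*Step 3:* Return the best recorded point.

**Theorem 4.** Let P be given by (2.1) with rational data, let α > 1/2, and let the objective be bounded above on S(α). Algorithm 2 ε-solves P in

$$L^{O(k)}\,(k/\varepsilon)^{O(k^2)}$$

bit operations, in the following sense.

(i) If H = 0, the algorithm is deterministic. This covers every jointly normal system of k inequalities.

(ii) For arbitrary H, it is randomized. It is correct with probability at least $1-2^{-\nu}$, at the cost of a further factor polynomial in ν.

**Proof:** (Validity) Assume that all estimates are accurate. By Theorem 3, every recorded point lies in S(α). If S(α+ε) is empty, both possible answers are therefore correct.

Otherwise short points exist by Property 2, and they have finitely many objective values. Let $\hat\mu$ be the largest. Then $\hat\mu\ge\bar c^Tx'$ for all x′ ∈ S(α+ε). By Theorems 2 and 3, TEST(μ) succeeds whenever $\mu\le\hat\mu$. So Step 0 does not stop, and $\hat\mu<\mu_+$ throughout.

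Some recorded point always has value at least $\mu_-$. If $\hat\mu>\mu_-$ at the end, then $\hat\mu$ is the fraction tested in Step 2. In either case the returned value is at least $\hat\mu$.

(Running time) There are O(ℓ) tests. By (3.1) and Theorem 3, only the cost of estimating f remains. We can write

$$\zeta=GBQ^{1/2}g''+Hg',$$

where g″ is a standard normal k-vector independent of g′. The coefficient vector of each $\zeta_j/s_j$ has norm at most 1 and can be computed to any required precision in polynomial time. As a function of (g″, g′), the integrand in (4.1) takes values in [0, 1] and has Lipschitz constant at most MZ.

If H = 0, the integral is k-dimensional. Truncation to a cube and a regular grid give accuracy $(\varepsilon/L)^{O(1)}$ in time $(L/\varepsilon)^{O(k)}$.

For general H, average the integrand over independent samples. The Lipschitz bound allows sampling in finite precision. By Hoeffding's inequality, $(L/\varepsilon)^{O(1)}\log(2/\delta)$ samples give failure probability at most δ. Take δ to be $2^{-\nu}$ divided by the bound on the number of estimates, and abort any run that exceeds the time bound. □

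For packing data, the tolerance can be moved from the level to the objective.

**Proposition 1.** Fix k and α ∈ (1/2, 1). In addition to the assumptions of Theorem 4, let b be constant, let E(A) ≥ 0 and $B_1\ge0$, and let S(α) be nonempty. For 0 < ρ < 1/2, a point of S(α) with at least 1−ρ times the optimal value can be found deterministically in time polynomial in L and 1/ρ.

**Proof:** Since b is constant, H = 0 and U(0) = 0. For x ∈ S(α), put

$$C=\{g\mid GU(x)g\le b-E(A)x\}.$$

Each half-space defining C has measure at least α, so C contains the ball of radius $K_\alpha$ about the origin.

The point (1−ρ)x lies in X. Because E(A)x ≥ 0, it satisfies the random inequalities whenever

$$g\in\frac{1}{1-\rho}\,C=C+\frac{\rho}{1-\rho}\,C.$$

The Gaussian isoperimetric inequality [3, 20] states that the δ-neighbourhood of a set of measure at least Φ(K) has measure at least Φ(K+δ). Therefore

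$$p((1-\rho)x)\ge\Phi(K_\alpha/(1-\rho))\ge\alpha+\varepsilon$$

for some ε = Θ(ρ) that does not depend on x. Apply Theorem 4(i) with this ε. □

## 6. Two Examples and Lower Bounds

Consider a system (2.1) in variables $(z,w)\in\mathbb R^r\times\mathbb R$. Let H = 0, let G be rational, and let U(0,0) be square and nonsingular. The coefficients of m and U may be real. We call the system **r-curved at level $\alpha_0$** if, for some β > 0, near the origin

$$p(z,w)=\alpha_0+\beta(|z|^2-w)+O(|z|^3+|z||w|+w^2). \tag{6.1}$$

**Example 1.** Fix a rational α ∈ (1/2, 1). Define q by $\Phi(q)^2=\alpha$ and put $2\kappa=1+q+\varphi(q)/\Phi(q)$. Take the two independent inequalities

$$(1-\kappa z)g_1\le q(1-\kappa z)+z-w,\qquad (1+\kappa z)g_2\le q(1+\kappa z)-z .$$

Near the origin,

$$\begin{aligned}p&=\Phi\!\Big(q+\frac{z-w}{1-\kappa z}\Big)\,\Phi\!\Big(q-\frac z{1+\kappa z}\Big)\\ &=\alpha+\Phi(q)\varphi(q)(z^2-w)+O(|z|^3+|z||w|+w^2).\end{aligned}$$

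The system is thus 1-curved at level α. Now take r independent copies, with $\Phi(q)^{2r}=\alpha$ and with w occurring only in the first copy. They form an r-curved system at level α with k = 2r. For fixed α and r, its coefficients can be approximated within δ in time polynomial in log(1/δ).

**Example 2.** Let Θ be a finite set of rational unit vectors in $\mathbb R^k$, and let ϱ > 0 be rational with k ≤ ϱ² ≤ k+1. The variables are a scalar w and a symmetric k×k matrix Y of trace zero. The inequalities

$$\theta^T(I+Y)g\le\varrho\,(1+\tfrac12\theta^TY\theta)-w\qquad(\theta\in\Theta) \tag{6.2}$$

have random rank k when Θ spans $\mathbb R^k$. Nevertheless, they can be curved in about k²/2 directions.

**Property 4.** For each k ≥ 3, there are a set Θ and an affine substitution of the variables that make (6.2) r-curved at some level $\alpha_0\in(1/2,1)$, with r = k(k+1)/2 − 2. For fixed k, the coefficients and $\alpha_0$ can be approximated within δ in time $\delta^{-O(k)}$, up to a factor depending on k.

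The proof is in Appendix 2.

The Exponential Time Hypothesis (ETH) implies that, for some δ > 0, 3-colourability of graphs with v vertices cannot be decided in time $O(2^{\delta v})$ [12].

**Theorem 5.** The following statements hold for deterministic algorithms, even when H = 0, X is bounded and $\bar c=0$.

(i) Under ETH there is $c_1>0$ such that, for each sufficiently large k, instances of random rank k cannot be ε-solved in time $O((L/\varepsilon)^{c_1k^2})$. Here α > 1/2 is part of the input. For each fixed rational α ∈ (1/2, 1), the same holds for large even k with exponent $c_1k$.

(ii) For each fixed rational α ∈ (1/2, 1), deciding whether S(α) is nonempty is NP-hard with two independent random inequalities. Unless P = NP, such instances cannot be ε-solved in time polynomial in L and log(1/ε).

(iii) For each fixed rational α ∈ (0, 1/2), instances with one random inequality cannot be ε-solved in time polynomial in L and 1/ε, unless P = NP.

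**Proof:** (A common reduction) Fix an r-curved system. Let X be a rational polytope, and let z(x) and w(x) be rational affine maps with |z| ≤ Λ and |w| ≤ Λ² on X, where Λ ≥ 1. Suppose that, for a known Δ ∈ (0, 1], one of the following holds:

(a) w − |z|² ≤ 0 somewhere on X;

(b) w − |z|² ≥ Δ everywhere on X.

Substitute $(\lambda z(x),\ \lambda^2(w(x)-\Delta/2))$ into the system. Round its coefficients to rationals within λ³. Take $\alpha=\alpha_0$ if the level is prescribed, and otherwise take a rational α within λ³ of $\alpha_0$. The probability is locally Lipschitz in (m, U), since U(0,0) is nonsingular and no row of G vanishes in our examples. Thus (6.1) gives, uniformly on X,

$$p(x)=\alpha+\beta\lambda^2(|z|^2-w+\Delta/2)+O(\lambda^3\Lambda^3).$$

Let λ be a sufficiently small constant multiple of Δ/Λ³. Then, for some ε = Θ(λ²Δ), case (a) gives S(α+ε) ≠ ∅ and case (b) gives S(α) = ∅. An ε-solver distinguishes the two cases. A translation puts X in the nonnegative orthant.

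(ii) Deciding whether $w-z^2\le0$ somewhere on a rational polytope, for scalar linear forms z and w, is NP-hard [18]. This concave function attains its minimum at a vertex. Hence we can choose Δ and Λ of polynomial encoding length. The reduction with Example 1 proves (ii).

(i) Consider a constraint satisfaction problem with r variables, domain {1, …, d}, and a set $E_{ij}$ of allowed pairs for each i < j. Under ETH there is $c_0>0$ such that, for each large r, this problem cannot be solved in time $O(d^{c_0r})$. To see this, split the vertices of a 3-colouring instance into r groups and let each variable colour one group, so that $d\le3^{\lceil v/r\rceil}$.

Define X, with the convex multipliers as additional variables, by

$$(z_i,w_i,z_j,w_j)\in\mathrm{conv}\{(e,e^2,e',e'^2)\mid(e,e')\in E_{ij}\}\qquad(i<j).$$

Put $w=\sum_iw_i$. A satisfying assignment gives w − |z|² = 0.

Conversely, each $w_i-z_i^2$ is a variance and so is nonnegative. Suppose that their sum is below 1/4. By averaging, each $E_{ij}$ contains a pair with

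$$(e-z_i)^2+(e'-z_j)^2<1/4.$$

Rounding z to the nearest integer vector then satisfies all constraints.

We may therefore take Δ = 1/4 and Λ = rd. For fixed k, both L and 1/ε are $O(d^{C})$, where C is an absolute constant. Example 2 gives r = k(k+1)/2 − 2, and the instance is built in time $d^{O(k)}$. For small $c_1$ and large k, the supposed algorithm would solve the satisfaction problem in time $O(d^{c_0r})$, a contradiction. Example 1, with r = k/2, gives the statement for fixed α.

(iii) Take a 3-SAT formula with v variables, and introduce a nonnegative variable for each literal. Define X by requiring that complementary literals sum to 1 and that each clause sums to at least 1.

If the formula is satisfiable, some x ∈ X has |x|² = v. If it is not, every x ∈ X has a coordinate in [1/3, 2/3], since otherwise rounding would satisfy the formula. In that case |x|² ≤ v − 4/9.

Choose a rational t > 0 with $v-1/3\le t^2/K_\alpha^2\le v-1/9$. The inequality $g^Tx\le-t$ holds with probability Φ(−t/|x|). In the first case this is α+Ω(1/v) at some point of X. In the second case it is below α on all of X. □

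## 7. Conclusion

The condition α > 1/2 makes the one-row model of [13] convex. For a joint constraint, the same condition allows the covariance to be replaced by an upper bound, so all nonconvexity is confined to the choice of one k×k matrix. For fixed k this gives global ε-solution in time polynomial in L and 1/ε. Under the hypotheses of Theorem 5, the tolerance cannot be removed, the level cannot be lowered below 1/2, and the exponent k² has the right order when α is part of the input.

Two questions remain. For a fixed level α, the best exponent is only shown to lie between the orders k and k². It is also open whether the case H ≠ 0 has an equally fast deterministic algorithm.

## Appendix 1. Proof of Property 2

Write $\xi_j(x)=\rho_j(x)^T(1,g,g')$, where $\rho_j(x)\in\mathbb R^{2N+1}$ is affine in x. Choose an integer $1/\delta=(L/\varepsilon)^{O(1)}$ such that $\delta'=2\delta\sqrt{2N+1}$ satisfies $3M\sqrt{\delta'}\le\varepsilon/4$.

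Let x′ ∈ S(α+ε). For each j with $\rho_j(x')\ne0$, round the entries of $\rho_j(x')/|\rho_j(x')|$ to multiples of δ, obtaining $e_j$. Consider the polyhedron in (x, s) given by x ∈ X and

$$s_j\ge0,\quad\|\rho_j(x)-s_je_j\|_\infty\le\delta s_j\quad\text{if }\rho_j(x')\ne0,\qquad\quad\rho_j(x)=0\quad\text{otherwise}.$$

It contains x′, with $s_j=|\rho_j(x')|$.

Let (x, s) be any point of this polyhedron. If $\rho_j(x)=0$, row j holds surely at x. Otherwise $s_j>0$, and we can write

$$\xi_j(x)/s_j=W+W',\qquad W=\xi_j(x')/|\rho_j(x')|,\qquad E\,W'^2\le\delta'^2.$$

The variable W is normal with $EW^2=1$. So its standard deviation is at least 1/2, or its mean has absolute value above 3/4. In both cases its law has density at most 1 on [−1/4, 1/4]. The probability that row j holds at x′ and fails at x is therefore at most

$$\mathrm{Prob}\{|W|\le\sqrt{\delta'}\}+\mathrm{Prob}\{|W'|>\sqrt{\delta'}\}\le2\sqrt{\delta'}+\delta'\le3\sqrt{\delta'}.$$

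Summing over j gives x ∈ S(α+3ε/4).

It follows that the objective is bounded above on the polyhedron. All variables are nonnegative, so there is an optimal vertex $(\hat x,\hat s)$, and $\bar c^T\hat x\ge\bar c^Tx'$. By Cramer's rule, its encoding length has a computable bound that is polynomial in L and log(1/ε) and independent of x′. The same is then true of $\bar c^T\hat x$ and $|G_jU(\hat x)|^2$. This gives (i) and (ii). □

## Appendix 2. Proof of Property 4

**The full sphere.** First let Θ be the whole unit sphere and let w = 0. Denote the probability of (6.2) by $p_\infty(Y)$. Let ‖Y‖ be the Frobenius norm, and let ≈ mean equality up to O(‖Y‖³). For a unit vector ω, put

$$a=\omega^TY\omega,\qquad a'=|Y\omega-a\omega|^2.$$

The body $\{y\mid\theta^Ty\le\varrho(1+\theta^TY\theta/2)\text{ for all }\theta\}$ has the following radius in direction ω:

$$\varrho\,\min_{v\perp\omega}\left[\sqrt{1+|v|^2}+\frac{(\omega+v)^TY(\omega+v)}{2\sqrt{1+|v|^2}}\right].$$

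For small Y, comparison with v = 0 shows that a minimizer has |v| = O(‖Y‖). For such v, the bracket is $\approx1+a/2+|v|^2/2+v^TY\omega$. The radius is therefore $\approx\varrho(1+a/2-a'/2)$.

The vector (I+Y)ω has length $\approx1+a+a'/2$. In its direction, a and a′ take the values $\approx a+2a'$ and $\approx a'$. Hence the set of g satisfying (6.2) has, in direction ω, the radius

$$\approx\varrho\,\frac{1+a/2+a'/2}{1+a+a'/2}\approx\varrho\,(1-a/2+a^2/2).$$

Let χ be the distribution function of |g|, so that $\varrho\chi''(\varrho)=(k-1-\varrho^2)\chi'(\varrho)$. For uniform ω, the zero trace gives Ea = 0 and $Ea^2=2\|Y\|^2/(k(k+2))$. Averaging over ω,

$$p_\infty(Y)\approx\chi(\varrho)+\varrho\chi'(\varrho)\,\frac{k+3-\varrho^2}{4k(k+2)}\,\|Y\|^2.$$

The coefficient of ‖Y‖² is positive. Also χ(ϱ) > 1/2, because the median of a chi-square variable is below its mean [8].

Thus there are β′ > 0 and a small closed ball 𝒴 about 0 with the following two properties:

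- $1/2<p_\infty<1$ on 𝒴;
- $p_\infty(Y)-\beta'\|Y\|^2>p_\infty(0)$ on the boundary of 𝒴.

**A finite set.** Let $p_\Theta(Y,w)$ be the probability of (6.2). Let Θ increase through finite sets to the set of all rational unit vectors, which is dense in the sphere. By Dini's theorem, $p_\Theta(\cdot,0)$ decreases uniformly to $p_\infty$ on 𝒴. Fix Θ so large that it positively spans $\mathbb R^k$ and both properties hold for $p_\Theta(\cdot,0)$. They then hold for $p_\Theta(\cdot,w)$ whenever |w| is small.

The function $p_\Theta$ is the integral of the density of (I+Y)g over a polytope with fixed, distinct unit normals. This polytope contains the origin in its interior. The derivative with respect to one right-hand side is the integral over the corresponding facet, which varies continuously. So $p_\Theta$ is $C^1$, and $\partial p_\Theta/\partial w<0$.

Each choice of k independent normals defines an intersection point that is affine in (Y, w). The slacks at this point are also affine. The zero sets of the nonconstant slacks form finitely many hyperplanes. On each open cell of their arrangement, the polytope has constant combinatorial type and affine vertices. Integration over a fixed triangulation shows that $p_\Theta$ agrees on the cell with a function that is $C^\infty$ on all of {‖Y‖ < 1}.

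**A point of positive curvature.** Choose a small $w_0$ such that $\{w=w_0\}$ is not one of these hyperplanes, and put

$$\pi(Y)=p_\Theta(Y,w_0)-\beta'\|Y\|^2.$$

For every sufficiently small v, the function π(Y) − ⟨v, Y⟩ has a minimizer $Y_v$ in the interior of 𝒴, and $\nabla\pi(Y_v)=v$.

On each closed cell, ∇π agrees with a smooth map. It therefore sends the cell boundaries to a null set. So some $(Y_v,w_0)$ lies in an open cell. At that point the Hessian of $p_\Theta$ in Y is at least 2β′I.

Move to a nearby rational point of the cell where this Hessian is still positive definite, and let $\alpha_0\in(1/2,1)$ be the probability there. Restrict the increment of Y to a hyperplane on which the first derivative vanishes. This hyperplane has dimension k(k+1)/2 − 2. A linear change of its coordinates and a rescaling of the increment of w give (6.1), by Taylor's theorem.

**Computation.** For fixed k, the set Θ and the rational base point are constants. So is the choice of a nonzero coordinate of the gradient in Y, if there is one. Quadrature in $\mathbb R^k$ and difference quotients give the value, gradient and Hessian within δ in time $\delta^{-O(k)}$. The substitution is obtained from these by elimination and a Cholesky factorization, which are locally Lipschitz operations. This proves the last assertion. □
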